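# Gaussian equivalence for finite decision problems under a density-ratio bound, with application to tests of independence

Claude

*Autonomous unpublished manuscript*

We compare a sample with the Gaussian field that approximates its empirical process, for an arbitrary family of laws whose densities with respect to one reference law lie between $e^{-a}$ and $e^{a}$. No smoothness or entropy condition is imposed. If $a\log k\to0$, the law of every statistic with $k$ values in either experiment can be asymptotically reproduced in the other, uniformly over the family, after the sample size is changed by a factor $1+o(1)$. The condition on $a\log k$ is sharp. For a Poisson sample size, quadratic risks for bounded functionals transfer with the factor $e^a$ and no remainder. We apply the comparison to tests of independence of a random element and an event.

**Keywords:** empirical processes of independence, comparison of experiments, Brownian bridge, minimax testing, Koziol–Green model.

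## Introduction

This paper concerns the statistical use of Gaussian limits of empirical processes. Let $(X_i,\delta_i)$, $i\ge1$, be independent copies of a pair $(X,\delta)$. Here $X$ has law $Q$ on a measurable space $(\mathcal X,\mathcal B)$, and $\delta$ is the indicator of an event of probability $p\in(0,1)$. Let $\mathcal H$ be the hypothesis that $X$ and $\delta$ are independent. Put $\Lambda f=\mathbb E\,\delta f(X)-p\,Qf$, and let $\Lambda_n$ and $p_n$ be the empirical versions of $\Lambda$ and $p$. Abdushukurov and Kakadjanova [1] proved that, under $\mathcal H$ and a bracketing entropy condition on $\mathcal F$, the process

$$\Delta_nf=\Big(\frac n{p_n(1-p_n)}\Big)^{1/2}\Lambda_nf,\qquad f\in\mathcal F,$$

converges to a $Q$-Brownian bridge.

Such a theorem allows one to design and assess procedures in the Gaussian limit. We ask whether an entropy condition is needed for this purpose. Can everything achievable with the limiting field be achieved with the sample, and conversely?

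We answer this for families whose densities lie between $e^{-a}$ and $e^a$ and are otherwise arbitrary. For decisions with $k$ possible values, the answer is positive up to a factor $1+o(1)$ in the sample size, provided that $a\log k\to0$ (Theorem 2.1 and Corollary 2.1). This covers tests between any two composite hypotheses within the family. The condition on $a\log k$ cannot be weakened (Theorem 2.3). For quadratic loss, a bounded functional and a Poisson sample size, the set of decisions need not be restricted (Theorem 2.2).

Theorem 2.4 returns to $\mathcal H$. It treats alternatives that share given marginals and either shrink in $L_\infty$ or lie in a totally bounded subset of $L_\infty$. Against these, tests that keep their level on the whole of $\mathcal H$ have the same attainable power as tests based on the Brownian bridge, up to $o(1)$ and an arbitrarily small relative change of $n$. The procedures are obtained by a minimax argument, and we make no claim about their computation.

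## 1. Empirical processes of independence and their Gaussian experiments

Let $P$ be a probability measure on a measurable space $\mathcal Z$. A *model of width $a>0$* is a family of probability measures

$$P_\theta=(1+h_\theta)P,\qquad e^{-a}\le1+h_\theta\le e^a,\qquad\theta\in\Theta, \tag{1}$$

where $\Theta$ is any set. In particular, $Ph_\theta=0$. We consider three experiments.

- In $\mathcal S_n$ one observes $n$ independent points with law $P_\theta$.
- In $\mathcal P_t$ one observes a Poisson process with intensity $tP_\theta$, that is, a sample $Z_1,\dots,Z_{N_t}$ whose size is Poisson with mean $t$.
- In $\mathcal G_t$ one observes $Yf=\sqrt t\,P(h_\theta f)+\mathbb Gf$, $f\in L_2(P)$, where $\mathbb G$ is a $P$-Brownian bridge.

Write $\mathbb E_0$ for expectation when $h=0$. The likelihood ratios in $\mathcal P_t$ and $\mathcal G_t$ are

$$\Pi_t(\theta)=\prod_{i\le N_t}(1+h_\theta(Z_i)),\qquad M_t(\theta)=\exp\big(\sqrt t\,Yh_\theta-\tfrac t2Ph_\theta^2\big).$$

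In both experiments a smaller $t$ can be simulated from a larger one, by thinning or by adding independent noise. Statistics may be randomized, so a statistic with $k$ values is a measurable map $\psi=(\psi_1,\dots,\psi_k)$ into the probability simplex. We say that $T'$ *reproduces $T$ with error $\varepsilon$* if, for every $\theta$, their laws are within $\varepsilon$ in total variation.

For the independence problem, take $P=Q\otimes\mathrm{Bernoulli}(p)$ and

$$h_\theta(x,\delta)=\theta(x)\,y,\qquad y=\frac{\delta-p}{\sqrt{p(1-p)}}. \tag{2}$$

We call $\theta$ *admissible* if $Q\theta=0$ and $1+h_\theta\ge0$. Every law with marginals $Q$ and $p$ has this form, and $\Lambda f=\sqrt{p(1-p)}\,Q(\theta f)$. In $\mathcal G_t$ the field $f\mapsto Y((f-Qf)y)$ is sufficient. It is a $Q$-Brownian bridge with drift $\sqrt t\,Q(\theta f)$, so it is the limit field of [1] observed under an alternative.

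Comparison of experiments, including comparison by problems with $k$ decisions, is treated in [2, 3]. Asymptotic equivalence to white noise is known for regression, densities and binary responses on an interval under smoothness conditions such as a Hölder exponent above $1/2$ [4–7]. It fails at exponent $1/2$ [8]. Those results cover all bounded decision problems and keep the sample size unchanged. We restrict the decisions and let the sample size change slightly, and smoothness is then no longer needed. Minimax testing against non-smooth alternatives has an extensive theory in Gaussian noise [9–11], which our results carry over to models of small width.

The proofs use three known ideas. The first is Lindeberg's replacement method, applied to mutual information in [12, 13]. The second is the use of a smooth maximum in that method [14, 15]. The third is the comparison of channels one observation at a time, as in the theory of the "less noisy" order [16, 17], to which Theorem 2.2 is closest. The usual Lindeberg remainder would be of order $na^3$ here. We avoid it by absorbing the higher-order terms into the second-order one, so no relation between $n$ and $a$ is required.

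## 2. Comparison and asymptotic results

Products of vectors are taken coordinatewise, and $h(z)=(h_\theta(z))_{\theta\in\Theta}$.

**Lemma 2.1.** *Let $\Theta$ in (1) be finite and let $\Psi\in C^2((0,\infty)^\Theta)$. Suppose that $\Psi$, $x_\theta\partial_\theta\Psi$ and $x_\theta x_{\theta'}\partial_\theta\partial_{\theta'}\Psi$ are bounded in absolute value by a multiple of $\sum_\theta x_\theta$. Put $\varphi_{x,z}(r)=\Psi(x(1+rh(z)))$ and*

$$\mathsf A\Psi(x)=\int\big(\varphi_{x,z}(1)-\varphi_{x,z}(0)\big)P(dz),\qquad\mathsf B\Psi(x)=\frac12\int\varphi''_{x,z}(0)\,P(dz).$$

*If, for some $\Gamma\ge1$,*

$$\Gamma\,\mathsf B\Psi\le\mathsf A\Psi\le\Gamma^{-1}\mathsf B\Psi, \tag{3}$$

*then $\mathbb E_0\Psi(M_{\Gamma t})\le\mathbb E_0\Psi(\Pi_t)$ and $\mathbb E_0\Psi(\Pi_{\Gamma t})\le\mathbb E_0\Psi(M_t)$ for all $t>0$.*

**Proof.** Realize $(\Pi_s)_{s\ge0}$ with a unit-rate Poisson process $(N_s)$. Independently, realize $M_t(\theta)=\exp(W_t(\theta)-tPh_\theta^2/2)$, where $W$ is a Brownian motion with covariance matrix $(Ph_\theta h_{\theta'})$. Let $V(s,t)=\mathbb E\Psi(\Pi_sM_t)$.

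Differentiating the Poisson series in $s$, and applying Itô's formula in $t$, we obtain

$$\partial_sV=\mathbb E\,\mathsf A\Psi(\Pi_sM_t),\qquad\partial_tV=\mathbb E\,\mathsf B\Psi(\Pi_sM_t).$$

The growth assumptions justify both steps, since all moments of $\Pi_sM_t$ are locally bounded. They also show that these derivatives are continuous.

By (3), the functions $r\mapsto V((1-r)t,\Gamma rt)$ and $r\mapsto V(\Gamma rt,(1-r)t)$ are nonincreasing on $[0,1]$. Compare their values at $0$ and $1$. $\square$

The next lemma is the standard passage from Bayes risks to risk functions (cf. [2, 3]).

**Lemma 2.2.** *Let $\mathcal D$ be a nonempty bounded closed convex subset of a Hilbert space, and let $(g_i)$ be a family of continuous convex functions on $\mathcal D$. Suppose that $\inf_{\mathcal D}\sum m_ig_i\le0$ for all finitely supported weights $m_i\ge0$. Then some $\psi\in\mathcal D$ satisfies $g_i(\psi)\le0$ for all $i$.*

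**Proof.** The set $\mathcal D$ is weakly compact and each $g_i$ is weakly lower semicontinuous. For a finite set $J$ of indices, the minimax theorem [18] gives

$$\min_{\mathcal D}\max_{i\in J}g_i=\sup_m\min_{\mathcal D}\sum_{i\in J}m_ig_i\le0,$$

where $m$ runs over probability vectors on $J$. Hence the weakly closed sets $\{g_i\le0\}$ have the finite intersection property. $\square$

We now prove the main comparison. It is not asymptotic, and its error is multiplicative.

**Theorem 2.1.** *Consider a model of width $a$. Let $k\ge2$, $b>0$, $t>0$ and $\Gamma=e^{(4b+5)a}$. For every statistic $T$ in $\mathcal P_t$ with values in $\{1,\dots,k\}$, there is a statistic $T'$ in $\mathcal G_{\Gamma t}$ with values in the same set such that*

$$\mathbb P_\theta(T'=j)\le k^{1/b}\,\mathbb P_\theta(T=j)\qquad\text{for all }j\text{ and all }\theta\in\Theta. \tag{4}$$

*In particular, $T'$ reproduces $T$ with error $(\log k)/b$. The same holds with $\mathcal P$ and $\mathcal G$ interchanged.*

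**Proof.** For $u\in(0,\infty)^k$ let $\Phi(u)=(\sum_ju_j^{-b})^{-1/b}$. This function is increasing, homogeneous of degree one, and satisfies

$$k^{-1/b}\min_ju_j\le\Phi(u)\le\min_ju_j. \tag{5}$$

The weights $w_j=(\Phi(u)/u_j)^b$ sum to one. For $v\in\mathbb R^k$, differentiation gives $D\Phi(u)[uv]=\Phi(u)\sum_jw_jv_j$ and

$$D^2\Phi(u)[uv,uv]=-\frac{b+1}2\,\Phi(u)\sum_{i,j}w_iw_j(v_i-v_j)^2. \tag{6}$$

First let $\Theta$ be finite, and choose positive numbers $m_j(\theta)$. Put

$$u_j(x)=\sum_\theta m_j(\theta)x_\theta,\qquad\Psi(x)=\Phi(u(x)).$$

The derivative formulas show that $\Psi$ satisfies the growth assumptions of Lemma 2.1. Fix $x$ and $z$, and write $u=u(x)$ and $\varphi=\varphi_{x,z}$. Then $\varphi(r)=\Phi(u(1+rv))$, where

$$v_j=\frac1{u_j}\sum_\theta m_j(\theta)x_\theta h_\theta(z).$$

Each $v_j$ is a convex combination of the numbers $h_\theta(z)$. So for $0\le r\le1$ the numbers $c_j=1+rv_j$ lie in $[e^{-a},e^a]$. By monotonicity and homogeneity of $\Phi$, so does $c=\varphi(r)/\varphi(0)$.

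Apply (6) at the point $(u_jc_j)$, with $v_j/c_j$ in place of $v_j$. The weights at this point are $w_j(c/c_j)^b$, and

$$\frac{v_i}{c_i}-\frac{v_j}{c_j}=\frac{v_i-v_j}{c_ic_j}.$$

Therefore

$$\varphi''(r)=-\frac{b+1}2\,\Phi(u)\sum_{i,j}w_iw_j(v_i-v_j)^2\,\frac{c^{2b+1}}{(c_ic_j)^{b+2}}.$$

The last fraction lies in $[\Gamma^{-1},\Gamma]$, and all terms have the same sign. Hence

$$\Gamma\varphi''(0)\le\varphi''(r)\le\Gamma^{-1}\varphi''(0),\qquad0\le r\le1.$$

Now $\varphi(1)-\varphi(0)=\varphi'(0)+\int_0^1(1-r)\varphi''(r)\,dr$. The term $\varphi'(0)$ is linear in $h(z)$, so its $P$-integral vanishes. This proves (3). Lemma 2.1 and (5) give

$$\mathbb E_0\min_ju_j(M_{\Gamma t})\le k^{1/b}\,\mathbb E_0\min_ju_j(\Pi_t). \tag{7}$$

By continuity, (7) holds for nonnegative weights too.

Now let $\Theta$ be arbitrary and the weights finitely supported. In an experiment with likelihood ratios $L=(L(\theta))$, a statistic $\psi$ satisfies

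$$\sum_{j,\theta}m_j(\theta)\,\mathbb E_\theta\psi_j=\mathbb E_0\sum_j\psi_ju_j(L).$$

The minimum of this expression over $\psi$ is $\mathbb E_0\min_ju_j(L)$. Let $\mathcal D$ be the set of statistics with $k$ values in $\mathcal G_{\Gamma t}$, regarded as a subset of $L_2(\mathbb P_0;\mathbb R^k)$. By (7), Lemma 2.2 applies to the functions

$$g_{j,\theta}(\psi)=\mathbb E_\theta\psi_j-k^{1/b}\,\mathbb P_\theta(T=j),$$

and it yields (4).

By (4), the laws of $T$ and $T'$ have a common part of mass at least $k^{-1/b}\ge1-(\log k)/b$. The reverse direction follows in the same way from the second conclusion of Lemma 2.1. $\square$

For quadratic loss there is no error term.

**Theorem 2.2.** *Consider a model of width $a$, and let $\tau$ be any bounded map from $\Theta$ into a separable Hilbert space. For every estimator $T$ in $\mathcal P_t$ there is an estimator $T'$ in $\mathcal G_{e^at}$ such that*

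$$\mathbb E_\theta\|T'-\tau(\theta)\|^2\le\mathbb E_\theta\|T-\tau(\theta)\|^2\qquad\text{for all }\theta\in\Theta.$$

*The same holds with $\mathcal P$ and $\mathcal G$ interchanged.*

**Proof.** Take positive weights $m(\theta)$ on a finite subset of $\Theta$, and put

$$\Psi(x)=\min_e\sum_\theta m(\theta)x_\theta\|e-\tau(\theta)\|^2.$$

The Bayes risk in an experiment with likelihood ratios $L$ is $\mathbb E_0\Psi(L)$. Let $u=\sum m(\theta)x_\theta$, $\nu_\theta=m(\theta)x_\theta/u$ and $\bar\tau=\sum\nu_\theta\tau(\theta)$. For any vector $\xi$ with coordinates greater than $-1$,

$$\Psi(x(1+\xi))=u\sum_\theta\nu_\theta(1+\xi_\theta)\|\tau(\theta)-\bar\tau\|^2-u\,\frac{\|\sum_\theta\nu_\theta\xi_\theta(\tau(\theta)-\bar\tau)\|^2}{1+\sum_\theta\nu_\theta\xi_\theta}.$$

This identity gives the growth assumptions of Lemma 2.1. With $C(z)=\sum\nu_\theta h_\theta(z)(\tau(\theta)-\bar\tau)$ and $\bar h=\sum\nu_\theta h_\theta$, it also gives

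$$\mathsf A\Psi(x)=-u\int\frac{\|C\|^2}{1+\bar h}\,dP,\qquad\mathsf B\Psi(x)=-u\int\|C\|^2\,dP.$$

Thus (3) holds with $\Gamma=e^a$, and the Bayes risks are ordered as required.

Apply Lemma 2.2 to the estimators with values in a closed ball containing $\tau(\Theta)$. This set contains all the Bayes estimators. For the functions $g_\theta$ take the differences of the two risks, omitting any $\theta$ at which $T$ has infinite risk. $\square$

We next pass to a fixed sample size.

**Corollary 2.1.** *Let $k_n\ge2$ and $a_n\log k_n\to0$. There is a sequence $\varepsilon_n\to0$, depending only on $(a_n)$ and $(k_n)$, such that in every model of width $a_n$:*

1. *every statistic with $k_n$ values in $\mathcal S_n$ can be reproduced in $\mathcal G_{(1+\varepsilon_n)n}$ with error $\varepsilon_n$;*
2. *every statistic with $k_n$ values in $\mathcal G_{n/(1+\varepsilon_n)}$ can be reproduced in $\mathcal S_n$ with error $\varepsilon_n$.*

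**Proof.** Put $\eta_n=(a_n\log k_n)^{1/2}$ and take $b=\eta_n/a_n$ in Theorem 2.1. The error is then $\eta_n$, and $\Gamma=e^{4\eta_n+5a_n}\to1$. By Chebyshev's inequality, $\mathcal P_{n+n^{2/3}}$ can simulate $\mathcal S_n$, and $\mathcal S_n$ can simulate $\mathcal P_{n-n^{2/3}}$, outside an event of probability at most $2n^{-1/3}$. $\square$

A fixed compact family can be reduced to this case by a pilot estimate, as in [5]. The next statement covers Hölder balls of any positive exponent on a cube of any dimension, provided the densities are bounded away from zero.

**Corollary 2.2.** *Let $\mathcal K$ be a set of probability densities $q=dP_q/dP$ that is compact in $L_\infty(P)$ and uniformly bounded away from zero. There are finitely valued estimators $\hat q\in\mathcal K$, based on $\lceil\sqrt n\rceil$ observations, with the following property. In the experiment $\mathcal G_t^*$, observe $\hat q$ and then a $P_{\hat q}$-Brownian bridge with drift $\sqrt t(P_q-P_{\hat q})$. For fixed $k$ and $\varepsilon\in(0,1)$, statistics with $k$ values in $\mathcal S_n$ can be reproduced in $\mathcal G^*_{(1+\varepsilon)n}$, and those in $\mathcal G^*_{(1-\varepsilon)n}$ can be reproduced in $\mathcal S_n$, with error $o(1)$.*

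**Proof.** Let $f_1,f_2,\dots$ be the signs of the differences of elements of a countable dense subset of $\mathcal K$. The metric $\sum_j2^{-j}|P_qf_j-P_{q'}f_j|$ is continuous on the compact set $\mathcal K$, so it is uniformly equivalent there to the $L_\infty$ metric.

Let $\hat q$ minimize this distance to the pilot empirical measure over a finite $1/n$-net of $\mathcal K$. Then $\hat q$ is uniformly consistent in $L_\infty$. Hence, for some $a_n\to0$, we have $\|\log(q/\hat q)\|_\infty\le a_n$ with probability tending to one uniformly in $q$.

For each value $q_0$ of $\hat q$, apply Corollary 2.1 with reference law $P_{q_0}$ to the family $\{q\in\mathcal K:\|\log(q/q_0)\|_\infty\le a_n\}$. In the second direction, the first $\lceil\sqrt n\rceil$ of the $n$ observations serve as the pilot. $\square$

The restriction on the number of decisions is sharp, even if the Gaussian experiment is given any constant factor more data.

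**Theorem 2.3.** *Let $a_i\to0$, $\liminf a_i\log k_i>0$ and $C\ge1$. There are sample sizes $n_i\to\infty$, models of width $a_i$ for the pair $(X,\delta)$, and statistics with at most $k_i$ values in $\mathcal S_{n_i}$ that cannot be reproduced in $\mathcal G_{Cn_i}$ with error tending to zero.*

**Proof.** We omit the index $i$. Choose $0<c<\liminf a\log k$, and put $d=\lfloor e^{c/a}\rfloor$ and $\rho=1-e^{-a}$. Then $2d\le k$ eventually, and $\rho\log d\to c$. Choose $\zeta\in(0,1)$ so small that

$$\zeta^3+\zeta\log(2/\zeta^2)<1,\qquad2c\sqrt{C\zeta^3}<\tanh(c\zeta). \tag{8}$$

Under $P$, let $X$ be uniform on $\{1,\dots,d\}$ and let $\sigma=2\delta-1$ be an independent fair sign. Put $h_\theta=\rho\,\theta_X\sigma$ for $\theta\in\{-1,1\}^d$. This model has width $a$. A statistic names a cell $J$ and a sign $S$. Its *gain* is $\mathbb E\,S\theta_J$ under the uniform prior on $\theta$.

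Put $\lambda=\zeta^3\log d$, $m=\lfloor\zeta\log d\rfloor$ and $n=\lceil2\lambda d\rceil$. The experiment $\mathcal S_n$ simulates $\mathcal P_{\lambda d}$ with error $o(1)$, and in the latter the cells are independent. A given cell contains exactly $m$ points, all with the same sign, with probability at least

$$e^{-\lambda}\Big(\frac\lambda{2m}\Big)^m\ge d^{-\zeta^3-\zeta\log(2/\zeta^2)}.$$

By (8), such a cell exists with probability tending to one. Name the first such cell and its sign. The posterior mean of $S\theta_J$ is then $\tanh(m\operatorname{artanh}\rho)$, so the gain tends to $\tanh(c\zeta)$.

In $\mathcal G_{Cn}$, a sufficient statistic is $Y_j=\gamma\theta_j+g_j$, $j\le d$, with independent standard normal $g_j$ and $\gamma=\rho\sqrt{Cn/d}$. The posterior mean of $\theta_j$ is $\tanh(\gamma Y_j)$. Every gain is therefore at most

$$\gamma\,\mathbb E\max_j|Y_j|\le\gamma^2+\gamma\sqrt{2\log(2d)}\longrightarrow2c\sqrt{C\zeta^3}.$$

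Reproduction with error $\varepsilon$ changes the gain by at most $2\varepsilon$. By (8), the error stays away from zero. $\square$

**Remark.** The change of sample size cannot be omitted either, even for $k=2$. Fix any $a>0$, and let $\rho$ and $\sigma$ be as above. Let $X$ be uniform on $\{-1,1\}^d$, and test $h=0$ against $h_j=\rho X^{(j)}\sigma$, $j\le d$. The Kullback–Leibler divergence $K$ of each alternative from $P$ exceeds $\rho^2/2$. Take $n\sim c\log d$ with $1/K<c<2/\rho^2$.

In $\mathcal S_n$, reject when some likelihood ratio exceeds $d^{1+\eta}$, where $0<\eta<cK-1$. Both errors tend to zero, by Markov's inequality and the law of large numbers. In $\mathcal G_n$, one of $d$ standard normal coordinates is shifted by about $\sqrt{2r\log d}$, with $r=c\rho^2/2<1$. For such a shift the minimal sum of errors tends to one [9].

We return to the independence model (2), with a fixed level $\alpha\in(0,1)$. A test obtained from Theorem 2.1 controls its level only within the model, whereas $\mathcal H$ allows all marginals. Call a test in $\mathcal P_t$ *conditional* if, for every configuration of the points $X_i$, its mean over independent Bernoulli$(p)$ indicators is at most $\alpha$.

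**Lemma 2.3.** *Given $\eta>0$ and $\kappa>1$, there is $r=r(\alpha,\eta,\kappa)\in(0,1)$ with the following property. Suppose that $|h_\theta|\le r$ in (2) for all $\theta\in\Theta$. For every test $\phi$ in $\mathcal P_t$ with $\mathbb E_0\phi\le\alpha$, there is a conditional test $\psi$ in $\mathcal P_{\kappa t}$ with $\mathbb E_\theta\psi\ge\mathbb E_\theta\phi-2\eta$ for all $\theta\in\Theta$.*

**Proof.** The tests that satisfy the conditional constraint almost surely form a bounded closed convex subset of $L_2(\mathbb P_0)$. Such a test becomes conditional when it is set to zero on the exceptional configurations. By Lemma 2.2, it suffices to prove the inequality after averaging over an arbitrary finitely supported prior $\mu$.

Let $L_s=\sum\mu(\theta)\Pi_s(\theta)$, and let $\xi_s$ be the configuration of the points $X_i$ in $\mathcal P_s$. It is a Poisson process with intensity $sQ$ for every $\theta$. For $0\le c\le1/\alpha$, put

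$$f_c(\xi_s)=\mathbb E_0[\min(c,L_s)\mid\xi_s]\in[0,1],\qquad v_c(s)=\mathbb Ef_c(\xi_s).$$

The function $f_c$ does not depend on $s$. Let $D_xf_c$ be its increment when a point $x$ is added. Adding a point multiplies $L_s$ by a factor that is at least $1-r$ and has mean one over the new indicator. Together with Jensen's inequality, this gives $-r\le D_xf_c\le0$.

Differentiating the Poisson series gives $v_c'(s)=\int\mathbb ED_xf_c(\xi_s)\,Q(dx)\le0$. The Poincaré inequality for Poisson processes [19, Theorem 18.7] is the first inequality in

$$\operatorname{Var}f_c(\xi_s)\le s\int\mathbb E\big(D_xf_c(\xi_s)\big)^2Q(dx)\le-rs\,v_c'(s).$$

Hence $\int_t^{\kappa t}\operatorname{Var}f_c(\xi_s)\,ds/s\le r$.

Take an $\eta$-net of $[0,1/\alpha]$ with $J$ points, and choose $r\le\eta^2(\log\kappa)/J$. For some $s\in[t,\kappa t]$, the variances at the points of the net sum to at most $\eta^2$. Since $c\mapsto f_c(\xi_s)-v_c(s)$ is 1-Lipschitz,

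$$\mathbb E\sup_c|f_c(\xi_s)-v_c(s)|\le2\eta.$$

By the Neyman–Pearson lemma, the best conditional test in $\mathcal P_s$ against the mixture has average power

$$\mathbb E\min_c\{1+c\alpha-f_c(\xi_s)\}\ge\min_c\{1+c\alpha-v_c(t)\}-2\eta\ge\mathbb E_0\phi L_t-2\eta.$$

The first step uses $v_c(s)\le v_c(t)$, and the second uses $\phi L_t\le c\phi+(L_t-c)_+$. Thinning turns this test into a conditional test in $\mathcal P_{\kappa t}$. $\square$

By a *valid test* we mean a test whose rejection probability is at most $\alpha$ under every law in $\mathcal H$, whatever its marginals.

**Theorem 2.4.** *Fix $Q$ and $p,\alpha,\varepsilon\in(0,1)$. Let $\Theta_n$ be sets of admissible functions such that either*

(i) *$\sup_{\theta\in\Theta_n}\|\theta\|_\infty\to0$, or*

(ii) *all $\Theta_n$ lie in one totally bounded subset of $L_\infty(Q)$.*

*For every level-$\alpha$ test of $\theta=0$ in $\mathcal G_{(1-\varepsilon)n}$, there is a valid test in $\mathcal S_n$ whose power at each $\theta\in\Theta_n$ is smaller by at most $o(1)$. Conversely, every valid test in $\mathcal S_n$ is matched in this sense by a level-$\alpha$ test in $\mathcal G_{(1+\varepsilon)n}$. The terms $o(1)$ are uniform in $\theta$ and in the test.*

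*In particular, let $\beta_n$ and $\beta^G_t$ be the maximin powers against $\Theta_n$ of valid tests in $\mathcal S_n$ and of level-$\alpha$ tests in $\mathcal G_t$. Then*

$$\beta^G_{(1-\varepsilon)n}-o(1)\le\beta_n\le\beta^G_{(1+\varepsilon)n}+o(1). \tag{9}$$

**Proof.** A test of level $\alpha+o(1)$ can be reduced to level $\alpha$ by multiplying it by $1-o(1)$. We do this without further mention.

Assume (i). The model $\Theta_n\cup\{0\}$ has width tending to zero, so the converse assertion follows from Corollary 2.1 with $k=2$. For the direct assertion, Theorem 2.1 transfers the Gaussian test to $\mathcal P_{(1-2\varepsilon/3)n}$ with error $o(1)$. Lemma 2.3 then gives a conditional test $\psi$ in $\mathcal P_s$, where $s=(1-\varepsilon/3)n$, at a further loss $o(1)$.

To use $\psi$ in $\mathcal S_n$, draw independent Poisson variables $N^1$ and $N^0$ with means $sp$ and $s(1-p)$. Apply $\psi$ to the first $N^1$ observations with $\delta=1$ together with the first $N^0$ observations with $\delta=0$. Accept $\mathcal H$ if the sample contains too few of either kind.

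Consider first an infinite sequence of observations. Under a law in $\mathcal H$ with any marginals $Q'$ and $p'\in(0,1)$, the selected points form a Poisson process with intensity $s\,Q'\otimes\mathrm{Bernoulli}(p)$. So $\psi$ rejects with probability at most $\alpha$. Accepting after a shortage can only lower this probability, and the test is therefore valid. Under $P_\theta$ the selected points form a Poisson process with intensity $sP_\theta$. The probability of a shortage does not depend on $\theta$ and tends to zero. This proves the theorem under (i).

Assume (ii), and fix $r>0$. The functions in $\bigcup_n\Theta_n$ with $\|\theta\|_\infty>r$ contain a finite $r/4$-net $(\theta_j)$. Put $f_j=\operatorname{sign}(\theta_j)I(|\theta_j|>r)$. Every such $\theta$ satisfies

$$\max_jQ(\theta f_j)\ge\gamma:=\tfrac34\,r\min_jQ(|\theta_j|>r)>0.$$

Reject when $\max_j\Lambda_nf_j>\tfrac12\gamma\sqrt{p(1-p)}$. By Chebyshev's inequality, the errors of this test tend to zero uniformly over $\mathcal H$ and these alternatives. The analogous test works in the Gaussian experiments.

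These conclusions persist for some $r=r_n\to0$ that decreases slowly enough. The remaining alternatives satisfy (i). Taking the maximum of the two tests completes the proof. $\square$

For a countable class $\mathcal F$, Theorem 2.4 applies to the Kolmogorov-type test based on the supremum of the limiting field. Its power is attained by a valid test even if $\mathcal F$ is not a Donsker class. The matching test need not be a function of $\|\Delta_n\|_{\mathcal F}$.

## 3. Application to random censoring

Let $X=\min(U,C)$ and $\delta=I(U\le C)$. The lifetime $U$ and the censoring time $C$ are independent, with continuous distribution functions $F$ and $G$. Let $H$ be the distribution function of $X$. The Koziol–Green model, in which $1-G$ is a power of $1-F$, is equivalent to $\mathcal H$ [1, 20].

Every function $\lambda(x)=\mathbb P(\delta=1\mid X=x)$ that is bounded away from $0$ and $1$ occurs in this scheme. It suffices to give $F$ and $G$ the hazard measures $\lambda\,dH/(1-H)$ and $(1-\lambda)\,dH/(1-H)$. In the notation of (2), $\lambda=p+\sqrt{p(1-p)}\,\theta$.

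Inequality (9) preserves sharp constants, as the following example shows. Fix $H$ and $p$. Let $e_1,e_2,\dots$ be any uniformly bounded orthonormal system in $L_2(Q)$ with $Qe_j=0$, for instance $e_j=\sqrt2\cos(\pi jH)$. For $\gamma\in(1/2,1)$ put

$$r^*(\gamma)=\begin{cases}\gamma-1/2,&\gamma\le3/4,\\(1-\sqrt{1-\gamma})^2,&\gamma>3/4.\end{cases}$$

**Corollary 3.1.** *Let $d=d_n\to\infty$ and $s=\lceil d^{1-\gamma}\rceil$, and suppose that $s^2\log d=o(n)$. For fixed $r>0$, consider the alternatives*

$$\theta=\Big(\frac{2r\log d}n\Big)^{1/2}\sum_{j\in S}e_j,\qquad S\subset\{1,\dots,d\},\quad|S|=s.$$

*The maximin power of valid tests of the Koziol–Green model tends to $1$ if $r>r^*(\gamma)$, and to $\alpha$ if $r<r^*(\gamma)$.*

**Proof.** Suppose that $s$ unknown coordinates of a standard normal vector in $\mathbb R^d$ are shifted by $\sqrt{2r\log d}$. The minimal sum of testing errors tends to $0$ for $r>r^*(\gamma)$ and to $1$ for $r<r^*(\gamma)$; this is Ingster's theorem [9, 21] (see also [22]). The experiment $\mathcal G_{(1\pm\varepsilon)n}$ reduces to this problem with $(1\pm\varepsilon)r$ in place of $r$. Condition (i) holds, so (9) with small $\varepsilon$ gives the result. $\square$

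Related boundaries for regression were derived in [23, 24] under distributional or structural assumptions on the design. Here the variables $e_j(X)$ need only be bounded and orthonormal, and $d$ may exceed $n$.

Suppose next that the indicator is recorded with error as $\tilde\delta$, where $\mathbb P(\tilde\delta=1\mid X,\delta=i)=c_i$ and $c_0<c_1$. Put

$$\tilde p=c_0+(c_1-c_0)p,\qquad\varkappa=(c_1-c_0)\Big(\frac{p(1-p)}{\tilde p(1-\tilde p)}\Big)^{1/2}.$$

The resulting loss of power is classical for the chi-square test [25]. The next statement determines it for optimal tests against arbitrary sets satisfying (i) or (ii).

**Corollary 3.2.** *Under the assumptions of Theorem 2.4, let $\tilde\beta_m$ be the maximin power against $\Theta_n$ of valid tests of independence based on $m$ copies of $(X,\tilde\delta)$. Then*

$$\tilde\beta_{\lfloor(1-\varepsilon)n/\varkappa^2\rfloor}-o(1)\le\beta_n\le\tilde\beta_{\lceil(1+\varepsilon)n/\varkappa^2\rceil}+o(1).$$

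**Proof.** The law of $(X,\tilde\delta)$ has the form (2) with $\tilde p$ and $\varkappa\theta$ in place of $p$ and $\theta$. Its Gaussian field at time $t$ coincides with the original one at time $\varkappa^2t$. Apply (9) to both models, with a smaller value of $\varepsilon$. $\square$

Finally, one may wish to estimate how badly the model fails. Natural measures are $\|\Lambda\|_{\mathcal F}$ for a uniformly bounded class $\mathcal F$, and $\sup_x|F(x)-1+(1-H(x))^p|$. The latter is the limiting bias of the Koziol–Green estimator $1-(1-H_n)^{p_n}$, where $H_n$ is the empirical version of $H$.

Fix $H$, and let $\lambda$ range over any class of functions with $c\le\lambda\le1-c$, where $0<c<1/2$. Relative to $Q\otimes\mathrm{Bernoulli}(1/2)$, this model has width $\log(1/(2c))$. Its Gaussian experiment reduces to

$$dY(u)=\big(2\lambda(H^{-1}(u))-1\big)\,du+t^{-1/2}dW(u),\qquad0<u<1.$$

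By Theorem 2.2, the minimax mean squared error for any bounded functional of $\lambda$ in $\mathcal P_n$ lies between the corresponding white noise risks at $t=n/(2c)$ and $t=2cn$. This holds for every $n$.
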